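# On the convergence of the modified superquadratic method for some classes of generalized equations with Hölder-like inverse

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized equations, Hölder-like mappings, Semilocal convergence, Singular solutions, Topological degree.

**2020 AMS:** 47H04, 47H11, 49J53, 65K15

## Abstract

Rashid and Ali proved that the modified superquadratic method (MSQM) for $0\in f(x)+\mathcal F(x)$ converges with order $2+p$ when $\nabla^2f$ is $p$-Hölder continuous and a Lipschitz-like condition holds. We keep the method unchanged and assume only that $(f+\mathcal F)^{-1}$ is Hölder-like with exponent $q\in(1/(2+p),1]$. Under smallness conditions on the initial data, we show that all subproblems have exact solutions and that every generated sequence converges with Q-order $q(2+p)$. For $q=1$, any closed-graph $\mathcal F$ is allowed. For $q<1$, we treat systems of inequalities, finite-dimensional complex equations, and a class containing all variational inequalities over closed convex semialgebraic sets. A local version covers Fredholm equations of index zero. For rational exponents, the order and the threshold for $q$ are sharp. The result fails for real polynomial systems with one more unknown than equations.

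## 1. Introduction

Let $X$ and $Y$ be real or complex Banach spaces, and let $\Omega\subseteq X$ be open. Let $f:\Omega\to Y$ be twice Fréchet differentiable, and let $\mathcal F:X\rightrightarrows Y$ have closed graph. We consider the generalized equation

$$0\in f(x)+\mathcal F(x).\tag{1.1}$$

This model goes back to Robinson [22]. Its standard instances are equations ($\mathcal F\equiv\{0\}$), systems of inequalities ($\mathcal F$ is a fixed cone) and variational inequalities ($\mathcal F=N_C$, the normal cone mapping of a closed convex set).

Dontchev [7] analyzed Newton's method for (1.1) under a pseudo-Lipschitz assumption. Geoffroy and Piétrus [11] obtained order $2+p$ for a method whose steps are taken from the set

$$\mathcal D(x):=\Big\{d\in X:\ 0\in f(x)+\nabla f(x)d+\tfrac12\nabla^2f(x)d^2+\mathcal F(x+d)\Big\},$$

and Argyros [1] refined their analysis. Rashid and Ali [19] added a selection rule, used for Newton steps in [20], and arrived at the following method.

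---

**Algorithm 1 (MSQM).** Fix $\eta>1$ and $x_0\in\Omega$. For $k=0,1,\dots$:

- Step 1. Terminate if $0\in\mathcal D(x_k)$.
- Step 2. Otherwise select $d_k\in\mathcal D(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal D(x_k))$.
- Step 3. Put $x_{k+1}:=x_k+d_k$.

---

We continue a terminating sequence as a constant sequence. The main theorem of [19] gives conditions under which every sequence generated by Algorithm 1 converges with order $2+p$. That theorem, like the result of [24] on a Halley-type method, needs Lipschitzian behavior of the solution mapping. Singular solutions are therefore excluded.

The natural weaker assumption is Hölder metric regularity [10], that is, a Hölder-like inverse. Convergence rates under Hölder-type conditions are known for Newton sequences whose existence is assumed [5]. They are also known for regularized methods, both for minimization [14, 26] and for inclusions with a maximal monotone part [13]. Tensor methods for equations with rank deficiency one are treated in [8].

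For Algorithm 1 the difficulty is to show that $\mathcal D(x)$ contains a short step, or any step at all. In Fischer's general framework [9], such solvability is a hypothesis. The contraction argument of [19] does not extend to exponents $q<1$. The Hölder version of the Lyusternik–Graves theorem [6] does not apply either, because it requires a perturbation that is Hölder continuous of order $1/q>1$, and on a ball such a perturbation is constant. Roubal [23] transfers solvability between degenerate inclusions when the localized fibres are acyclic, but this condition already fails for $z\mapsto z^2$ on $\mathbb C$.

The aim of this paper is to prove solvability, and hence convergence, when $\nabla^2f$ is $p$-Hölder continuous, $(f+\mathcal F)^{-1}$ is $q$-Hölder-like, and $q(2+p)>1$. We do this in each of the following cases.

- **(C1)** $q=1$, and $\mathcal F$ is arbitrary.
- **(C2)** There is a cone $\mathcal K\subseteq Y$ with nonempty interior such that $\mathcal F(u)+\mathcal K\subseteq\mathcal F(u)$ for all $u$.
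- **(C3)** $X=Y=\mathbb R^n$, and $\operatorname{gph}\mathcal F$ is semialgebraic and homeomorphic to an open subset of $\mathbb R^n$.
- **(C4)** $X=\mathbb C^{n+l}$ with $l\ge0$, $Y=\mathbb C^n$, $\mathcal F\equiv\{0\}$, and $f$ is holomorphic.

In (C3) and (C4) the norms are Euclidean. By Minty's theorem [16], (C3) contains every semialgebraic maximal monotone mapping. It thus covers square systems of equations, and complementarity problems and KKT systems over polyhedral, second-order and semidefinite cones. The function $f$ need not be monotone or semialgebraic. In (C1), (C2) and (C4), solutions need not be isolated.

Case (C1) refines the known theory and implies the main theorem of [19]. The principal contribution is the range $q<1$, where we know of no earlier theorem of this kind. We also show that some restriction on the class of problems is necessary, even for polynomial equations.

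Section 2 collects the tools. Section 3 proves solvability of the subproblems, then the semilocal and local convergence results, and then their sharpness. Section 4 summarizes the results.

## 2. Preliminary results

We write $\mathbb B(x,r)$ for the closed ball with center $x$ and radius $r$.

**Definition 2.1.** Let $H:Y\rightrightarrows X$, $\bar x\in H(\bar y)$ and $q\in(0,1]$. We call $H$ *$q$-Hölder-like on $\mathbb B(\bar y,b)$ relative to $\mathbb B(\bar x,a)$ with constant $M$* if, for all $y_1,y_2\in\mathbb B(\bar y,b)$ and $u_1\in H(y_1)\cap\mathbb B(\bar x,a)$, there is $u_2\in H(y_2)$ with

$$\|u_1-u_2\|\le M\|y_1-y_2\|^q.$$

The Lipschitz-like property with constant $M_0$ used in [19] asks that $\operatorname{dist}(u_1,H(y_2))\le M_0\|y_1-y_2\|$ for such points. It implies Definition 2.1 with $q=1$ and any $M>M_0$.

**Definition 2.2.** Let $L>0$ and $p\in(0,1]$. We call $\nabla^2f$ *$(L,p)$-Hölder continuous* on a set $U$ if $\|\nabla^2f(u)-\nabla^2f(v)\|\le L\|u-v\|^p$ for all $u,v\in U$.

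Put $s:=2+p$ and $\ell:=L/((p+1)(p+2))$, and let

$$P_x(u):=f(x)+\nabla f(x)(u-x)+\tfrac12\nabla^2f(x)(u-x)^2,\qquad R_x:=f-P_x.$$

If the set $U$ in Definition 2.2 is convex, Taylor's formula gives

$$\|R_x(u)\|\le\ell\|u-x\|^s,\qquad\|\nabla R_x(u)\|\le s\ell\|u-x\|^{s-1}\qquad(x,u\in U).\tag{2.1}$$

We use the Tarski–Seidenberg theorem and the fact that semialgebraic maps do not increase dimension [2, Chapter 2]. We also need two elementary observations.

**Lemma 2.3.**

(i) *Let $\Lambda\subseteq\mathbb R^{j}\times\mathbb R^k$ be semialgebraic, and suppose that every fibre $\Lambda_\omega\subseteq\mathbb R^k$ has empty interior. Then there is $m$ such that each $\Lambda_\omega$ lies in the zero set of a nonzero polynomial of degree at most $m$.*

(ii) *Given $m$ and a nonempty open set $W\subseteq\mathbb R^k$, there is $\kappa\in(0,1)$ with the following property. For each nonzero polynomial of degree at most $m$, some point of $W$ is at distance greater than $\kappa$ from its zero set.*

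*Proof.* (i) Describe $\Lambda$ by sign conditions on finitely many polynomials $h_i$. Let $h$ be the product of those $h_i(\omega,\cdot)$ that are not identically zero. Near a point where $h\ne0$, all the signs are constant. If such a point belonged to $\Lambda_\omega$, it would be an interior point. Hence $h$ vanishes on $\Lambda_\omega$.

(ii) Otherwise there are polynomials $h_i$ of degree at most $m$, with coefficient vectors of norm one, whose zero sets come within $1/i$ of every point of $W$. A subsequence converges to a nonzero polynomial that vanishes on $W$, which is impossible. □

A map is *discrete* if every point is isolated in its fibre. The next lemma is the consequence of the Chernavskii–Väisälä theorem [4, 25] that a discrete open map on a domain is sense-preserving or sense-reversing; see [21, Section I.4]. For $n=1$ it follows from strict monotonicity.

**Lemma 2.4.** *Let $O\subseteq\mathbb R^n$ be open, and let $g:O\to\mathbb R^n$ be continuous, open and discrete. Let $U$ be a connected open set with compact closure in $O$. Then $\deg(g,U,y)\neq0$ for every $y\in g(U)\setminus g(\partial U)$.*

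Finally, we recall Rouché's theorem in several variables [15].

**Lemma 2.5.** *Let $\varphi$ and $\psi$ be $\mathbb C^n$-valued maps, holomorphic near a closed ball in $\mathbb C^n$, with $\|\psi\|<\|\varphi\|$ on its boundary. If $\varphi$ has a zero in the ball, then so does $\varphi-\psi$.*

## 3. Convergence analysis of MSQM

Put $G:=f+\mathcal F$ on $\Omega$, $S:=G^{-1}(0)$ and $T_x:=P_x+\mathcal F$. For $x,u\in\Omega$,

$$u-x\in\mathcal D(x)\iff R_x(u)\in G(u).\tag{3.1}$$

Our standing hypothesis is the following.

**(H)** We have $\bar y\in G(\bar x)$, $a,b,M>0$ and $\mathbb B(\bar x,a)\subseteq\Omega$. The derivative $\nabla^2f$ is $(L,p)$-Hölder continuous on $\mathbb B(\bar x,a)$. The mapping $G^{-1}$ is $q$-Hölder-like on $\mathbb B(\bar y,b)$ relative to $\mathbb B(\bar x,a)$ with constant $M$, and

$$\nu:=q(2+p)>1.$$

In case (C3), define

$$\Gamma:=\{(u,v)\in\operatorname{gph}\mathcal F:\ \|u-\bar x\|<a,\ \|f(u)+v-\bar y\|<b\},\qquad g(u,v):=f(u)+v.$$

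The set $\Gamma$ is open in $\operatorname{gph}\mathcal F$, so we may identify it with an open subset of $\mathbb R^n$. For $c\in\mathbb R^n$ and a polynomial map $P:\mathbb R^n\to\mathbb R^n$ of degree at most two, put

$$\Lambda_{c,P}:=\{(\|u-c\|,\,P(u)+v):\ (u,v)\in\operatorname{gph}\mathcal F\}\subseteq\mathbb R^{1+n}.\tag{3.2}$$

By invariance of domain, $\dim\operatorname{gph}\mathcal F\le n$. Hence (3.2) is a semialgebraic family of sets with empty interior, and Lemma 2.3(i) supplies a degree bound $m$ that depends only on $\mathcal F$.

Applying semialgebraic geometry to the Taylor polynomials of a smooth map is an idea of Yomdin; see [27]. Openness and degree are used in a related way in [17], for mappings that are metrically regular and definable as a whole.

**Lemma 3.1.** *Assume (H) and (C3). Then $g:\Gamma\to\mathbb R^n$ is open and discrete.*

*Proof.* Fix $(u_0,v_0)\in\Gamma$ and let $y_0:=g(u_0,v_0)$. For $y$ near $y_0$, (H) gives $u\in G^{-1}(y)$ with $\|u-u_0\|\le M\|y-y_0\|^q$. The point $(u,y-f(u))$ lies in $\operatorname{gph}\mathcal F$ and tends to $(u_0,v_0)$ as $y\to y_0$. Thus $g$ is open.

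Suppose that $(u_0,v_0)$ is not isolated in its fibre. Then there are $u_j\in G^{-1}(y_0)$ with $0<t_j:=\|u_j-u_0\|\to0$. Since $\nu>1$, we can fix $\alpha\in(1/q,s)$. Let $w\in\mathbb R^n$. For large $j$, (H) gives $u_j'\in G^{-1}(y_0+t_j^\alpha w)$ with

$$\|u_j'-u_j\|\le M\|w\|^qt_j^{\alpha q}=o(t_j).$$

By (2.1), $R_{u_0}(u_j')=O(t_j^s)=o(t_j^\alpha)$. Therefore $\Lambda_{u_0,P_{u_0}-y_0}$ contains the points

$$\big(\|u_j'-u_0\|,\ t_j^\alpha w-R_{u_0}(u_j')\big)=\big(t_j(1+o(1)),\ t_j^\alpha(w+o(1))\big).\tag{3.3}$$

Let $h(t,y)=\sum c_{i\beta}t^iy^\beta$ be a nonzero polynomial vanishing on this set. It does not depend on $w$. Let $\sigma$ be the least value of $i+\alpha|\beta|$ with $c_{i\beta}\ne0$. Evaluate $h$ at (3.3), divide by $t_j^\sigma$ and let $j\to\infty$. This gives

$$\sum_{i+\alpha|\beta|=\sigma}c_{i\beta}w^\beta=0\qquad\text{for every }w\in\mathbb R^n.$$

In this sum $\beta$ determines $i$, so all its coefficients vanish. This contradicts the choice of $\sigma$. □

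The next lemma is the key to the analysis. It does not assert any regularity of $T_x^{-1}$.

**Lemma 3.2.** *In each of the cases (C1)–(C4) there is $N\ge1$, depending only on $\mathcal F$ and the spaces, with the following property. Assume (H). Let $x\in X$, $t>0$ and $u_0\in S\cap\mathbb B(x,t)$, and put $\varepsilon:=\ell(2t)^s$. If*

$$\|x-\bar x\|+2t<a,\qquad\|\bar y\|+N\varepsilon\le b,\qquad NM\varepsilon^q\le t,\tag{3.4}$$

*then $\mathcal D(x)\cap\mathbb B(0,2t)\ne\emptyset$. In case (C1) one can take $N=3$.*

*Proof.* We have $\mathbb B(0,N\varepsilon)\subseteq\mathbb B(\bar y,b)$, and $\|R_x\|\le\varepsilon$ on $\mathbb B(u_0,t)\subseteq\mathbb B(x,2t)$. By (3.1), it suffices to find $u\in\mathbb B(u_0,t)$ with $R_x(u)\in G(u)$.

*Case (C1).* Take $N=3$. We use the classical Lyusternik–Graves iteration. Put $y_0:=0$ and $y_{j+1}:=R_x(u_j)$, and choose $u_{j+1}\in G^{-1}(y_{j+1})$ with $\|u_{j+1}-u_j\|\le M\|y_{j+1}-y_j\|$.

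By (2.1), $R_x$ is Lipschitz on $\mathbb B(x,2t)$ with constant $3\varepsilon/(2t)\le1/(2M)$. Also $\|u_1-u_0\|\le M\varepsilon\le t/3$. By induction, $\|u_{j+1}-u_j\|\le2^{-j}t/3$ and all $u_j$ lie in $\mathbb B(u_0,t)$. Since $\operatorname{gph}\mathcal F$ is closed, the limit $u$ satisfies $R_x(u)\in G(u)$.

*Case (C2).* Choose $e$ with $\mathbb B(e,1)\subseteq\mathcal K$, and take $N=\max\{1,\|e\|\}$. By (H), there is $u\in G^{-1}(-\varepsilon e)$ with $\|u-u_0\|\le NM\varepsilon^q\le t$. Since $\varepsilon e+R_x(u)\in\mathcal K$, we get $R_x(u)\in G(u)+\mathcal K\subseteq G(u)$.

In the remaining cases we take $N=2K^2$, where $K\ge2$ is specified below. Both cases use the following observation.

**(∗)** Let $u\in\mathbb B(u_0,t/2)$ satisfy $G(u)\cap\mathbb B(0,\varepsilon)\ne\emptyset$, and let $\|w\|\le1$. Then there is $u'$ with

$$K\varepsilon w\in G(u'),\qquad\|u'-u\|\le t/K,\qquad\|R_x(u')\|\le\varepsilon.$$

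Indeed, (H) gives $u'\in G^{-1}(K\varepsilon w)$ with $\|u'-u\|\le M(2K\varepsilon)^q\le2KM\varepsilon^q\le t/K$. In particular, $u'\in\mathbb B(u_0,t)$.

*Case (C3).* Apply Lemma 2.3(ii) to the degree bound $m$ of the family (3.2) and to $W=(0,\frac12)\times\{\|w\|<1\}$. Put $K:=2/\kappa$. We claim that there is $r\in(0,t/2)$ such that

$$G(u)\cap\mathbb B(0,\varepsilon)=\emptyset\qquad\text{whenever }\|u-u_0\|=r.\tag{3.5}$$

Suppose not, and let $h\neq0$ be a polynomial of degree at most $m$ vanishing on $\Lambda_{u_0,P_x}$. Given $(\lambda,w)\in W$, choose $u$ violating (3.5) for $r=\lambda t$, and take $u'$ from (∗). Since $K\varepsilon w-R_x(u')\in T_x(u')$, the point

$$\Big(\frac{\|u'-u_0\|}{t},\ w-\frac{R_x(u')}{K\varepsilon}\Big)$$

is a zero of the polynomial $(\lambda',w')\mapsto h(t\lambda',K\varepsilon w')$. Its distance from $(\lambda,w)$ is at most $2/K=\kappa$. As $(\lambda,w)\in W$ was arbitrary, this contradicts Lemma 2.3(ii). The claim follows.

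Let $U$ be the connected component containing $(u_0,-f(u_0))$ of the open set

$$\{(u,v)\in\Gamma:\ \|u-u_0\|<r,\ \|g(u,v)\|<\varepsilon\}.$$

Since $\Gamma$ is locally connected, $U$ is open. Its closure is a compact subset of $\Gamma$, because $\operatorname{gph}\mathcal F$ is closed, $\|u_0-\bar x\|+r<a$ and $\|\bar y\|+\varepsilon<b$.

At a boundary point of $U$ in $\Gamma$, either $\|u-u_0\|=r$ or $\|g\|=\varepsilon$. The first alternative is excluded by (3.5), so $\|g\|=\varepsilon$ on $\partial U$. Lemmas 3.1 and 2.4 now give $\deg(g,U,0)\ne0$.

On $\overline U$ we have $\|R_x(u)\|\le\ell(3t/2)^s<\varepsilon$. Hence the homotopy $g(u,v)-\lambda R_x(u)$, $0\le\lambda\le1$, has no zero on $\partial U$. It follows that $g(u,v)=R_x(u)$ for some $(u,v)\in U$, as required.

*Case (C4).* Here we look for a good $n$-dimensional slice as well as a good radius. Let $\theta$ range over the complex $l\times n$ matrices, with the Frobenius norm. For $c\in X$ and a polynomial map $P:X\to Y$ of degree at most two, put

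$$\Lambda'_{c,P}:=\big\{\big(\|z\|,\ \theta,\ P(c+(z,\theta z))\big):\ z\in\mathbb C^n,\ \theta\in\mathbb C^{l\times n}\big\}.$$

These sets form a semialgebraic family. Each has real dimension at most $2n+2ln$ in a space of dimension $1+2n+2ln$. Apply both parts of Lemma 2.3, with

$$W=(\tfrac18,\tfrac14)\times\{\|\theta\|<1\}\times\{\|w\|<1\},$$

and put $K:=34/\kappa$. We claim that there are $r\in(t/8,t/4)$ and $\|\theta\|<1$ such that

$$\|f(u_0+(z,\theta z))\|>\varepsilon\qquad\text{whenever }\|z\|=r.\tag{3.6}$$

Suppose not, and let $(\lambda,\theta,w)\in W$. Choose $u=u_0+(z,\theta z)$ with $\|z\|=\lambda t$ and $\|f(u)\|\le\varepsilon$. Then $u\in\mathbb B(u_0,t/2)$, and (∗) provides a point $u'=u_0+(z',z'')$. It satisfies $\|z'\|\ge t/16$ and $\|z''-\theta z'\|\le2t/K$. Thus the matrix

$$\theta':=\theta+(z''-\theta z')(z')^*/\|z'\|^2$$

satisfies $\theta'z'=z''$ and $\|\theta'-\theta\|\le32/K$. The point $(\|z'\|,\theta',K\varepsilon w-R_x(u'))$ belongs to $\Lambda'_{u_0,P_x}$. After dividing its first component by $t$ and its last by $K\varepsilon$, we obtain a point within $34/K=\kappa$ of $(\lambda,\theta,w)$. As before, this contradicts Lemma 2.3(ii), and (3.6) follows.

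Now apply Lemma 2.5 on the ball $\|z\|\le r$ to $\varphi(z)=f(u_0+(z,\theta z))$ and $\psi(z)=R_x(u_0+(z,\theta z))$. Since $\varphi(0)=0$, we obtain a zero of $P_x$ in $\mathbb B(u_0,t/2)$. □

### 3.1. Superlinear convergence

We can now prove the main theorem.

**Theorem 3.3.** *Assume (H) and one of (C1)–(C4), and let $N$ be as in Lemma 3.2. Let $\eta>1$ and $\delta>0$ satisfy*

- (a) $3\delta\le a$ *and* $\|\bar y\|+N\ell\delta^{2+p}\le b$;
- (b) $2\max\{N,2\eta\}\,M\ell^q\delta^{\nu-1}\le1$;
- (c) $\hat\delta:=\dfrac{\delta}{2\eta}-M\|\bar y\|^q>0$.

*Then, for every $x_0\in\mathbb B(\bar x,\hat\delta)$, Algorithm 1 is well defined, whatever admissible steps are selected. Every generated sequence converges to a solution $x^*\in\mathbb B(\bar x,3\delta)$ of (1.1). With $\gamma:=2\eta M\ell^q\delta^{\nu-1}\le\frac12$, we have, for all $k\geq 0$,*

$$\|x_k-x^*\|\le2\delta\,\gamma^{(\nu^k-1)/(\nu-1)},\qquad\|x_{k+1}-x^*\|\le2(2\eta)^{1+\nu}M\ell^q\,\|x_k-x^*\|^{\nu}.\tag{3.7}$$

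*Proof.* Once Lemma 3.2 is available, the argument follows the pattern of [9]. Put $\rho_k:=\operatorname{dist}(x_k,S)$ and $\Delta_k:=2\eta\rho_k$. We show by induction that

$$\Delta_k\le\delta,\qquad\|x_k-\bar x\|+2\Delta_k<3\delta.\tag{3.8}$$

By (H), $\operatorname{dist}(\bar x,S)\le M\|\bar y\|^q$. Hence $\rho_0\le\delta/(2\eta)$, and (3.8) holds for $k=0$.

Assume (3.8) for some $k$. If $x_k\in S$, the algorithm terminates and the estimates below are trivial. Otherwise $\rho_k>0$, because $S$ is closed in $\Omega$. Let $t\in(\rho_k,\eta\rho_k]$. Then $S$ meets $\mathbb B(x_k,t)$, and $2t\le\Delta_k\le\delta$. The three conditions in (3.4) follow from (3.8), (a) and (b). Applying Lemma 3.2 and letting $t\downarrow\rho_k$, we obtain

$$\operatorname{dist}(0,\mathcal D(x_k))\le2\operatorname{dist}(x_k,S).\tag{3.9}$$

The set $\mathcal D(x_k)$ is closed and does not contain $0$. Since $\eta>1$, an admissible step exists. Every admissible step satisfies $\|d_k\|\le\Delta_k$, so $x_{k+1}\in\mathbb B(\bar x,a)$.

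By (3.1) and (2.1), $G(x_{k+1})$ contains a vector of norm at most $\ell\Delta_k^s$. By (a), both this vector and $0$ lie in $\mathbb B(\bar y,b)$. Thus (H) yields $\rho_{k+1}\le M\ell^q\Delta_k^\nu$, that is,

$$\Delta_{k+1}\le2\eta M\ell^q\Delta_k^\nu=\gamma\delta(\Delta_k/\delta)^\nu\le\tfrac12\Delta_k.\tag{3.10}$$

Consequently $\|x_{k+1}-\bar x\|+2\Delta_{k+1}\le\|x_k-\bar x\|+2\Delta_k$, which completes the induction.

By (3.10), $\sum_{j\ge k}\|d_j\|\le2\Delta_k$. Hence $x_k$ converges to some $x^*\in\mathbb B(\bar x,3\delta)$, and $\|x_k-x^*\|\le2\Delta_k$. Since $\rho_k\to0$, we have $x^*\in S$. Iterating (3.10) gives the first estimate in (3.7). The second follows from $\|x_{k+1}-x^*\|\le2\Delta_{k+1}$, (3.10) and $\Delta_k\le2\eta\|x_k-x^*\|$. □

In [19], regularity is imposed on $T_{\bar x}^{-1}$. The next corollary shows that Theorem 3.3 covers that formulation.

**Corollary 3.4.** *Let $\eta>1$ and $\bar y\in G(\bar x)$. Let $T_{\bar x}^{-1}$ be Lipschitz-like on $\mathbb B(\bar y,r_{\bar y})$ relative to $\mathbb B(\bar x,r_{\bar x})$ with constant $M_0$. Let $\nabla^2f$ be $(L,p)$-Hölder continuous on $\mathbb B(\bar x,r_{\bar x}/2)\subseteq\Omega$. Suppose that $\delta_0>0$ and $\mu:=M_0\ell\delta_0^{1+p}$ satisfy*

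$$4\delta_0\le r_{\bar x},\qquad10\ell\delta_0^s\le r_{\bar y},\qquad\mu\le\min\Big\{\frac1{160},\frac2{5\eta}\Big\},\qquad\|\bar y\|\le\frac{\ell\delta_0^s}{2}.\tag{3.11}$$

*Then Algorithm 1 is well defined whenever $\|x_0-\bar x\|\le3\delta_0/(100\eta)$, and every generated sequence converges to a solution with Q-order $2+p$.*

*Proof.* We verify (H) with $q=1$, $a=3\delta_0/2$, $b=2\ell\delta_0^s$ and $M=1.1M_0$. On $\mathbb B(\bar x,2\delta_0)$, the remainder $R_{\bar x}$ is bounded by $8\ell\delta_0^s$ and is Lipschitz with constant $12\ell\delta_0^{1+p}$.

Let $y_1,y_2\in\mathbb B(\bar y,b)$ and $u_0\in G^{-1}(y_1)\cap\mathbb B(\bar x,a)$. Put $z_0:=y_1-R_{\bar x}(u_0)\in T_{\bar x}(u_0)$ and $z_{j+1}:=y_2-R_{\bar x}(u_j)$. As long as the $u_j$ stay in $\mathbb B(\bar x,2\delta_0)$, the $z_j$ stay in $\mathbb B(\bar y,r_{\bar y})$. We can then choose $u_{j+1}\in T_{\bar x}^{-1}(z_{j+1})$ with $\|u_{j+1}-u_j\|\le1.01M_0\|z_{j+1}-z_j\|$.

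The first step has length at most $1.01M_0\|y_1-y_2\|$. Each later step is at most $12.12\mu<0.08$ times the preceding one. The total length is therefore at most

$$M\|y_1-y_2\|\le4.4\mu\delta_0<\delta_0/2.$$

So the construction never stops, and its limit lies in $G^{-1}(y_2)$. This proves (H).

Take $\delta=\delta_0/2$ and $N=3$. Condition (a) holds because $\|\bar y\|+3\ell\delta^s\le\frac54\ell\delta_0^s$. The left side of (b) is at most $\max\{3.3\mu,2.2\eta\mu\}\le0.88$. Finally, $\hat\delta\ge(0.25-0.22)\delta_0/\eta$. □

The hypotheses of [19, Theorem 3.3] imply (3.11):

- Its condition (a) gives $\delta_0\le\min\{1,r_{\bar x}/4\}$ and $20\ell\delta_0\le r_{\bar y}$.
- Its condition (b) gives $\eta\mu\le2/5$ and $M_0Lr_{\bar x}^p\le1/80$, hence $\mu\le1/160$.
- Its condition (c) gives the bound on $\|\bar y\|$.

That theorem therefore follows, with an explicit radius and without its assumption that $\operatorname{dist}(\bar y,G(x))\to0$ as $x\to\bar x$.

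When $\bar x$ is a solution we obtain a local result, which covers one further class.

**Corollary 3.5.** *Let $\eta>1$ and assume (H) with $\bar y=0$. Suppose that one of (C1)–(C4) holds, or that*

- **(C5)** $\mathcal F\equiv\{0\}$ *and $\nabla f(\bar x)$ is a Fredholm operator of index zero.*

*Then Algorithm 1 is well defined for all $x_0$ near $\bar x$, and every generated sequence converges to a solution with Q-order $q(2+p)$. In cases (C3) and (C5) the limit is $\bar x$.*

*Proof.* Conditions (a)–(c) hold for all small $\delta$. This settles (C1)–(C4), and in case (C3) Lemma 3.1 shows that $\bar x$ is isolated in $S$.

The proof of Theorem 3.3 uses (C1)–(C4) only through (3.9). For (C5), it therefore suffices to show that $\bar x$ is isolated in $S$ and that (3.9) holds near $\bar x$.

Regard the spaces as real and let $\bar x=0$. Write $Y=Y_1\oplus Y_2$, where $Y_1$ is the range of $\nabla f(0)$, and let $\pi_1,\pi_2$ be the associated projections. Let $\pi_0$ be a bounded projection of $X$ onto $X_0:=\ker\nabla f(0)$. Then $\dim X_0=\dim Y_2<\infty$.

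By the inverse function theorem, the map $u\mapsto(\pi_1f(u),\pi_0u)$ has a Lipschitz local inverse $\Phi$ with $p$-Hölder second derivative. Put $\varphi(w):=f(\Phi(0,w))\in Y_2$ for small $w\in X_0$. For $y\in Y_2$, the small solutions of $f(u)=y$ are exactly the points $u=\Phi(0,w)$ with $\varphi(w)=y$, and then $w=\pi_0u$. Hence $\varphi$ satisfies (H) at the origin, with $\mathcal F\equiv\{0\}$ and the same $p$ and $q$.

If $X_0\ne\{0\}$, Lemma 3.1 shows that $\varphi$ is open and discrete near $0$. Thus $0$ is an isolated zero, and (H) gives $\|w\|\le M'\|\varphi(w)\|^q$ for small $w$ and some $M'$. By Lemma 2.4, $\varphi$ has nonzero degree on small balls about $0$. Whether or not $X_0=\{0\}$, the origin is isolated in $S$.

Let $x\neq0$ be small and put $\rho:=\|x\|=\operatorname{dist}(x,S)$. On $\mathbb B(0,\rho)$, the remainder $R_x$ is $O(\rho^s)$ and has Lipschitz constant $O(\rho^{s-1})$. Fix $c>0$, independent of $x$, such that $\|\Phi(y,w)\|\le\rho$ whenever $\|y\|,\|w\|\le c\rho$.

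For small $\rho$ and $\|w\|\le c\rho$, the map $y\mapsto\pi_1R_x(\Phi(y,w))$ is a $\frac12$-contraction of the ball $\mathbb B(0,c\rho)$ of $Y_1$. Its fixed point $y(w)$ is continuous in $w$ and is $O(\rho^s)$. For $u(w):=\Phi(y(w),w)$ we obtain

$$\pi_1P_x(u(w))=0,\qquad\pi_2P_x(u(w))=\varphi(w)+O(\rho^s),$$

uniformly in $w$. If $X_0=\{0\}$, this already gives a zero of $P_x$. Otherwise, on the sphere $\|w\|=c\rho$ we have $\|\varphi(w)\|\ge(c\rho/M')^{1/q}$, which dominates the error term because $1/q<s$. Homotopy invariance of the degree then gives $w$ with $P_x(u(w))=0$. In both cases $\|u(w)-x\|\le2\rho$, which is (3.9). □

**Example 3.6.** Let $C=\{u\in\mathbb R^n:\sum|u_i|^3\le1\}$ and $\mathcal F=N_C$. Let $f$ be monotone and of class $C^3$, and let $\bar x$ be a solution with $f(\bar x)\ne0$. Since $C$ is compact and convex, $G^{-1}(y)\neq\emptyset$ for all $y$. Uniform convexity of $\sum|u_i|^3$ gives $c>0$ such that

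$$\langle v,u-u'\rangle\ge c\|v\|\|u-u'\|^3\qquad(v\in N_C(u),\ u'\in C).$$

Hence there is $c'>0$ with $\langle y-y',u-u'\rangle\ge c'\|u-u'\|^3$ whenever $(u,y),(u',y')\in\operatorname{gph}G$ and $(u,y)$ is near $(\bar x,0)$. So (H) holds with $p=1$ and $q=\frac12$, and MSQM converges locally with order $3/2$.

The Lipschitz-like property can fail here. For $f(u)=(-1,u_2^3)$ and $\bar x=(1,0)$, the solution corresponding to $y=(0,\tau)$ has $u_2\sim\sqrt\tau$ as $\tau\downarrow0$.

### 3.2. Sharpness

We first examine the order and the condition $q(2+p)>1$.

**Proposition 3.7.** *Let $p\in(0,1]$, $q\in[1/s,1]$ and $c>0$. On $\mathbb R$, let $f(u)=|u|^{1+p}u$ and $\mathcal F(u)=\{c\operatorname{sgn}(u)|u|^{1/q}\}$. Then $\nabla^2f$ is $p$-Hölder continuous, $G^{-1}$ is $q$-Hölder continuous and $S=\{0\}$. If $q$ is rational, (C3) holds. Moreover:*

(i) *There is $c'>0$ such that every MSQM step satisfies $|x_{k+1}|\ge c'|x_k|^{q(2+p)}$.*

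(ii) *If $q=1/(2+p)$ and $c$ is suitably chosen, then $x_{k+1}=-x_k$ for every $x_0\neq0$ and every $k$.*

*Proof.* Both summands of $G$ are increasing and $|G(u)-G(v)|\ge c\,2^{1-1/q}|u-v|^{1/q}$. The preliminary assertions follow. By symmetry, it suffices to consider a step from $x>0$ to a point $-\lambda x$. We have

$$P_x(-\lambda x)=x^s\psi(\lambda),\qquad\psi(\lambda):=\tfrac{p(p+1)}2+p(p+2)\lambda+\tfrac{(p+1)(p+2)}2\lambda^2.$$

The discriminant of $\psi$ is $-p(p+2)$, so $\psi>0$. The subproblem therefore requires $\lambda>0$ and $c(\lambda x)^{1/q}=x^s\psi(\lambda)$. Since $\psi(\lambda)\ge\psi(0)$, this proves (i).

For $q=1/s$, the subproblem reads $\psi(\lambda)/\lambda^s=c$. The left side is strictly decreasing on $(0,\infty)$, so the choice $c=\psi(1)$ forces $\lambda=1$. □

In view of (C1) and (C4), one might expect Theorem 3.3 to hold for underdetermined real equations. It does not.

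**Theorem 3.8.** *There are $n$ and a polynomial map $f:\mathbb R^{n+1}\to\mathbb R^n$ of degree at most four with the following properties. For $\mathcal F\equiv\{0\}$, hypothesis (H) holds at $(\bar x,\bar y)=(0,0)$ with $p=1$ and $q=\frac12$. Nevertheless, $\mathcal D(x)=\emptyset$ at points $x$ arbitrarily close to $0$.*

*Proof.* Call a map $Q$ *square-root regular* if there is $C$ such that, for all $u$ and $y$, some $u'$ satisfies $Q(u')=y$ and $\|u'-u\|\le C\|y-Q(u)\|^{1/2}$. Cartesian products of such maps have the same property.

*Step 1: a square-root regular map with a removable zero.* The map $z\mapsto z^2$ on $\mathbb C$ is square-root regular. Indeed, the square root $z'$ of $y$ that is nearer to $z$ satisfies $|z'-z|^2\le|y-z^2|$.

The Hopf map $h(w)=w\,\mathbf i\,\bar w$, from the quaternions $\mathbb H$ to $\operatorname{Im}\mathbb H$, is also square-root regular. To see this, note that $h(\omega w)=\omega h(w)\bar\omega$ for $|\omega|=1$, so we may assume that the given point $w$ is real. Any $y\in\operatorname{Im}\mathbb H$ lies in $(\mathbb R+\mathbb R\mathbf j')\mathbf i$ for some unit imaginary $\mathbf j'\perp\mathbf i$. On $\mathbb R+\mathbb R\mathbf j'\cong\mathbb C$ we have $h(\zeta)=\zeta^2\mathbf i$, and the previous case applies.

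Thus the map

$$Q_0:\mathbb R^6=\mathbb C\times\mathbb H\to\mathbb R^5,\qquad Q_0(z,w):=(z^2,h(w)),$$

is square-root regular and vanishes only at $0$. It factors through the self-map $(z,w)\mapsto(z^2,w)$ of $\mathbb R^6\setminus\{0\}$, which has degree two. Its homotopy class is therefore twice an element of $\pi_5(S^4)$. Since $\pi_5(S^4)\cong\mathbb Z/2$ [12, Section 4.J], this class is zero. Consequently there is a continuous, nowhere vanishing map $g_0:\mathbb R^6\to\mathbb R^5$ that equals $Q_0$ outside the unit ball.

*Step 2: a perturbation built from absolute values.* Let $\mathcal L$ be the smallest vector space of real functions on $\mathbb R^6$ that contains the affine functions and is closed under taking absolute values. By the lattice version of the Stone–Weierstrass theorem, $\mathcal L$ is dense in the continuous functions on every closed ball.

Put $C_0:=\sup\|g_0-Q_0\|$, and choose a closed ball outside which $\|Q_0\|>\sqrt5\,C_0$. On this ball, approximate $g_0-Q_0$ within $\frac12\inf\|g_0\|>0$ by an element of $\mathcal L^5$. Then truncate each coordinate to $[-C_0,C_0]$, which does not increase the error. We obtain $\phi\in\mathcal L^5$ such that $Q_0+\phi$ has no zero in $\mathbb R^6$.

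List the absolute values used in building $\phi$ in their order of construction. This gives a representation

$$\phi(v)=\alpha_0(v)+\sum_{j=1}^Jc_j\lambda_j(v),\qquad\lambda_j(v)=\Big|\alpha_j(v)+\sum_{i<j}c_{ji}\lambda_i(v)\Big|,$$

where $\alpha_0:\mathbb R^6\to\mathbb R^5$ and $\alpha_j:\mathbb R^6\to\mathbb R$ are affine, $c_j\in\mathbb R^5$ and $c_{ji}\in\mathbb R$.

*Step 3: making the perturbation affine.* For $u=(v,z_1,\dots,z_J)\in\mathbb R^6\times\mathbb C^J$, define maps into $\mathbb R^5\times\mathbb C^J$ by

$$Q(u):=\Big(Q_0(v)+\sum_jc_j|z_j|^2,\ \Big(z_j^2-\sum_{i<j}c_{ji}|z_i|^2\Big)_{j=1}^J\Big),$$

$$E(u):=\big(\alpha_0(v),-\alpha_1(v),\dots,-\alpha_J(v)\big).$$

Over $\mathbb R$, the map $Q$ is homogeneous quadratic and $E$ is affine. We have $Q(u)=\Theta(Q_0(v),z_1^2,\dots,z_J^2)$, where

$$\Theta(y_0,\dots,y_J):=\Big(y_0+\sum_jc_j|y_j|,\ \Big(y_j-\sum_{1\le i<j}c_{ji}|y_i|\Big)_{j=1}^J\Big).$$

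Solving successively for $y_1,\dots,y_J,y_0$ shows that $\Theta$ is a bijection with Lipschitz inverse, and $\Theta(0)=0$. Hence $Q$ is square-root regular and vanishes only at $0$.

If $Q(u)+E(u)=0$, induction on $j$ gives $|z_j|^2=\lambda_j(v)$. The first component then gives $Q_0(v)+\phi(v)=0$, which is impossible. So $Q+E$ has no zero. Since $\|Q\|$ grows quadratically, there is $c>0$ with

$$\|Q(u)+E(u)\|\ge c(1+\|u\|^2)\qquad\text{for all }u.\tag{3.12}$$

*Step 4: producing $E$ from a Taylor remainder.* Write $E(u)=Au+e$ and $Q(u)=\beta(u,u)$, with $A$ linear and $\beta$ symmetric and bilinear over $\mathbb R$. Since $Q$ is onto, Sard's theorem gives $\xi$ such that $\beta(\xi,\cdot)$ is onto. Choose a linear map $B$ with $-2\beta(\xi,Bu)=Au$ for all $u$. Put

$$e_3:=-2\beta(\xi,B\xi),\qquad e_4:=\tfrac13\big(e-AB\xi-2Q(B\xi)\big),$$

and define, for $\tau\in\mathbb R$,

$$f(u,\tau):=\big(Q(u+\tau Bu)+\tau^3e_3+\tau^4e_4,\ \tau\big).$$

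This is a polynomial map from $\mathbb R^{2J+7}$ to $\mathbb R^{2J+6}$. It is obtained from $(u,\tau)\mapsto(Q(u),\tau)$ by composition with the local diffeomorphisms $(u,\tau)\mapsto(u+\tau Bu,\tau)$ and $(y,\tau)\mapsto(y+\tau^3e_3+\tau^4e_4,\tau)$. Both fix the origin, so (H) holds with $p=1$ and $q=\frac12$.

Let $x=(t\xi,t)$ with $t>0$. The last component of $P_x(u,\tau)$ is $\tau$, so a zero of $P_x$ must have $\tau=0$. The first component of $f$ is

$$Q(u)+\big[2\tau\beta(u,Bu)+\tau^3e_3\big]+\big[\tau^2Q(Bu)+\tau^4e_4\big].$$

The second-order Taylor polynomials at $x$ of the two brackets, evaluated at $(u,0)$, are

$$2t\,\beta\big(u-t\xi,B(u-t\xi)\big)+t^3e_3=2t\beta(u,Bu)+t^2\big(Au-2\beta(u,B\xi)\big)$$

and

$$t^2Q(Bu)-4t^3\beta(B\xi,Bu)+3t^4\big(Q(B\xi)+e_4\big).$$

Substitute $u=t^2w$. The first component of $t^{-4}P_x(t^2w,0)$ then equals

$$(Q+E)(w-B\xi)+2t\beta(w,Bw)-4t\beta(B\xi,Bw)+t^2Q(Bw).$$

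By (3.12), for $t\le1$ its norm is at least $(c'-C't)(1+\|w\|^2)$, with constants $c',C'>0$ independent of $t$ and $w$. Hence $\mathcal D(x)=\emptyset$ for all sufficiently small $t>0$. □

Adding variables on which $f$ does not depend gives a counterexample of any positive Fredholm index.

## 4. Conclusion

We have proved semilocal and local convergence of MSQM, with $\eta>1$ and exact subproblems, when $\nabla^2f$ is $p$-Hölder continuous, $(f+\mathcal F)^{-1}$ is $q$-Hölder-like, $q(2+p)>1$, and one of (C1)–(C4) holds. The local result also holds under (C5). In particular:

- For $q=1$, we recover the theorem of [19] without its continuity assumption, with Q-order $2+p$ and an explicit ball of starting points.
- For $p=1$ and $q>1/3$, the method converges with order $3q$ in cases (C2)–(C5), even where the Lipschitz-like property fails.
- Within (C3), the order $q(2+p)$ is attained for rational $q$. For rational $p$, the method can cycle when $q(2+p)=1$.
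- For real Fredholm equations under (H), index zero guarantees local convergence, while every positive index admits a polynomial counterexample.

We do not know whether semialgebraicity can be removed from (C3). Its role is to give discreteness and the uniform constant $N$. Discreteness questions for Lipschitz and uniform quotient maps are discussed in [3, 18].
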